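# A Short Proof of the AccSPS Convergence Bound: Smoothness at the Minimizer in Place of Stepsize Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Qin, Liu, Bragin and Yu on the accelerated stochastic Polyak stepsize (AccSPS) bounds the best approximate loss over $K$ iterations by an $\mathcal O(1/K)$ term plus a multiple of the error in the level value. Its proof rests on a two-case lower bound for the stepsize. We give a shorter, self-contained proof that needs no such bound. It evaluates the method's affine model at one point determined by the minimizer and then examines a single iteration. The resulting inequality implies the original one, has better constants, and requires neither bounded gradients nor a positive safeguard margin. The original theorem is accompanied by a claim that the level error always vanishes. We show that this claim fails on a two-dimensional quadratic, and we prove convergence to the optimal loss when the level test is restricted to a bounded set containing a minimizer.**

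***Note to Practitioners*—The guarantee for AccSPS does not deteriorate when the safeguard margin is small or the stepsize cap is large. However, the linear system that triggers level updates can stay feasible forever, and training may then stall. Adding box constraints that contain a minimizer prevents this. Such a box is explicit for nonnegative losses with $l_2$ regularization.**

***Index Terms*—Polyak stepsize, affine minorant, level adjustment, quadratic upper bound.**

## I. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Throughout, $x^\star$ is a fixed minimizer and $f^\star=f(x^\star)$. The AccSPS method of Qin, Liu, Bragin and Yu [1] takes Polyak steps along partly outdated gradients and replaces the unknown $f^\star$ by an adjustable level. Our aim is a simpler proof of its main guarantee, [1, Theorem III.6].

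### A. Background and literature review

**Stepsizes.** Polyak [2] introduced the stepsize and its analysis through the squared distance to $x^\star$, including the case of an underestimated $f^\star$. For an $L$-smooth loss, the usual analysis bounds the stepsize from below using $\|\nabla f(x)\|^2\le 2L(f(x)-f^\star)$; see [3], [4].

**Updating directions.** Gower, Kunstner and Schmidt [5] combine Polyak-type steps with averaged gradients and treat the smooth case when $f^\star$ is given. Devanathan and Boyd [6] develop Polyak's method in terms of minorants, also with $f^\star$ given.

**Level adjustment.** Hazan and Kakade [3] refine a lower bound on $f^\star$ after epochs of fixed length. Triggering the update by the infeasibility of a system of inequalities is due to Bragin and Tucker [7]. The linear test used by AccSPS is due to Liu, Bragin, Chen and Guan [8], and a distributed version appears in [9].

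**Previous work on the use of smoothness.** The only proof of [1, Theorem III.6] known to us is the original one. The gradient inequality quoted above fails for outdated gradients. That proof therefore uses it at exact iterations only, and handles the others with a gradient bound $G$ and a margin $\varepsilon_k$.

We use a different consequence of smoothness, namely $\langle g,x-x^\star\rangle\ge f(x)-f^\star+\|g\|^2/(2L)$ for $g=\nabla f(x)$. This inequality is classical [10, Theorem 2.1.5]. Goujaud, Taylor and Dieuleveut [11] showed that it needs only a quadratic upper bound around the minimizers. Its proof by the test point $x^\star+g/L$ can be found in Orabona and D'Orazio [12, Appendix B]. Neither the inequality nor the test point is ours. Our observation is that this proof never uses tangency. It therefore applies to every iteration of AccSPS, exact or not, and makes the stepsize lower bound unnecessary.

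### B. Main contributions

• In Section II, we describe AccSPS through an affine minorant of $f$.

• In Section III, we state a bound that implies [1, Theorem III.6] under fewer hypotheses. The whole proof is in Sections A-A to A-C of the Appendix and invokes no outside result.

• In Section IV, we disprove the accompanying claims in [1] that the level is always updated infinitely often and converges to $f^\star$.

• In Section V, we recover convergence to $f^\star$ by bounding the variables of the level test.

## II. AccSPS with level value adjustment

### A. Approximate variance-reduced gradients as affine minorants

The data are split into batches $\mathcal B_1,\dots,\mathcal B_m$ of sizes $b_i$, so that $f=\sum_i (b_i/n) f_{\mathcal B_i}$. As in the proofs of [1], each $f_{\mathcal B_i}$ is convex and differentiable. The method stores a snapshot $\tilde x$, which is an iterate at most $s$ iterations old.

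**Definition II.1.** At iteration $k$, put $y_i=x^k$ if batch $i$ is evaluated afresh, and $y_i=\tilde x$ otherwise. Define

$$\ell_k(x)=\sum_{i=1}^m\frac{b_i}{n}\Big(f_{\mathcal B_i}(y_i)+\langle\nabla f_{\mathcal B_i}(y_i),x-y_i\rangle\Big),\qquad F_k=\ell_k(x^k),\qquad \tilde g^k=\nabla\ell_k. \tag{2}$$

With one fresh batch $j$, these are the quantities $F_{B_j}(x^k)$ and $\tilde g^k$ of [1, (2) and (4)]. A convex function lies above its tangents, so

$$F_k+\langle\tilde g^k,x-x^k\rangle\le f(x)\qquad\text{for all }x\in\mathbb R^d. \tag{3}$$

All our bounds hold for every sequence of batch choices.

### B. Stepsize

Fix $0<\gamma<\bar\gamma<2$, a cap $U\in(0,\infty]$, and an initial level $\hat f_0\le f^\star$. For nonnegative losses one can take $\hat f_0=0$, as in [1]. The iteration is

$$x^{k+1}=x^k-\eta_k\tilde g^k,\qquad \eta_k=\min\Big\{\gamma\frac{F_k-\hat f_k}{\|\tilde g^k\|^2},\,U\Big\}, \tag{4}$$

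where, as in [1], the formula presupposes $\tilde g^k\ne0$. Thus

$$p_k:=\eta_k\|\tilde g^k\|^2\le\gamma(F_k-\hat f_k). \tag{5}$$

We call step $k$ *clipped* if (5) is strict. In that case $\eta_k=U$.

The method evaluates further batches, if necessary, until the following safeguard holds. We assume it throughout.

**Condition II.2.** For every $k$, either $F_k=f(x^k)$ or $F_k\ge\hat f_k+\varepsilon_k$, where $\varepsilon_k\ge0$.

This is weaker than [1, Condition III.2], which also requires $\varepsilon_k>0$ and $\sum_k\varepsilon_k=\infty$.

### C. Decision-guided level adjustment

Let $W$ be the set of iterations up to $k$ that were made since the last level update. Every $M$ iterations, the method tests the Polyak stepsize violation detection (PSVD) system

$$\langle\tilde g^\kappa,x^\kappa-x\rangle\ge p_\kappa/\bar\gamma\qquad(\kappa\in W) \tag{6}$$

in the unknown $x\in\mathbb R^d$. If there is no solution, it sets

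$$\hat f_{k+1}=\rho\hat f_k+(1-\rho)\min_{\kappa\in W}F_\kappa,\qquad \rho=\gamma/\bar\gamma, \tag{7}$$

and empties $W$. At all other iterations $\hat f_{k+1}=\hat f_k$.

**Lemma II.3.** *For all $k$, we have $\eta_k\ge0$ and $\hat f_k\le\hat f_{k+1}\le f^\star$.*

The proof, in Section A-A of the Appendix, is a condensed form of the argument of [8].

## III. Convergence analysis

**Assumption III.1.** (Quadratic upper bound). There is $L>0$ such that

$$f(x)\le f^\star+\frac L2\|x-x^\star\|^2\qquad\text{for all }x. \tag{8}$$

Every $L$-smooth $f$ satisfies (8), because $\nabla f(x^\star)=0$.

**Theorem III.2.** *Let Assumption III.1 hold, and let $0\le l\le k$. If none of the steps $l,\dots,k$ is clipped, or if $U\ge1/L$, then*

$$\min_{l\le\kappa\le k}F_\kappa-f^\star\le\frac L\gamma\cdot\frac{\|x^l-x^\star\|^2}{k-l+1}+\min\Big\{LU,\frac{\gamma}{2-\gamma}\Big\}(f^\star-\hat f_l). \tag{9}$$

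*In all other cases, (9) holds with $L/\gamma$ replaced by $\max\{L/\gamma,\,1/(2U)\}$.*

The proof is in Section A-B of the Appendix. The main theorem of [1] follows by enlarging the constants.

**Corollary III.3** ([1, Theorem III.6]). *Let $f$ be $L$-smooth, let $G$ bound the norms $\|\tilde g^\kappa\|$, and let $\Psi$ be any subsequence of the iterations at which a new level takes effect. Given $k$ with $\varepsilon_k>0$, let $l(k)$ be the largest element of $\Psi$ not exceeding $k$, and put*

$$\mathcal K(k)=k-l(k),\qquad\theta=\gamma\min\Big\{\frac{\varepsilon_k}{G^2},\frac1{2L}\Big\}.$$

*Suppose that no step is clipped, or that $U\ge\theta$. Then, whenever $\mathcal K(k)\ge1$,*

$$\min_{l(k)\le\kappa\le k}F_\kappa-f^\star\le\frac{\|x^{l(k)}-x^\star\|^2}{(2-\gamma)\theta\,\mathcal K(k)}+\frac{\gamma U(f^\star-\hat f_{l(k)})}{(2-\gamma)\theta}. \tag{10}$$

The proof is in Section A-C. The hypothesis on clipping only makes the setting of [1] explicit: the proof there uses the unclipped formula together with $\theta\le\eta_\kappa\le U$ [1, (49)–(55)]. We need just one of the two alternatives. Section A-D shows that (10) can be false when both fail.

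**Comparison with the original proof.** Both proofs use the fact that the levels increase and stay below $f^\star$, and both expand $\|x^{\kappa+1}-x^\star\|^2$. The proof in [1] also has three further stages:

1. It separates exact from inexact iterations and derives a stepsize lower bound for each kind.
2. It forms a stepsize-weighted sum of the errors.
3. It removes the weights, using the lower bound on one side and $U$ on the other.

Here these stages are replaced by one substitution in (3) and one linear inequality at a single index.

The shorter argument also gives more. The quantities $G$ and $\varepsilon_k$ disappear, and the window may start at any iteration. The coefficient of the level error stays bounded as $U\to\infty$. With $\hat f_0=f^\star$, the bound on the approximate values is $\mathcal O(1/k)$.

## IV. Dynamics in AccSPS: a counterexample

To pass from (10) to exact convergence, [1] relies on two statements taken from [8]. The first is that (6) becomes infeasible infinitely often [1, Lemma III.5]. The second is that $\hat f_k\to f^\star$. Inequality (10) depends on neither, and both are false in general.

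**Proposition IV.1.** *Let $0<\gamma<\bar\gamma<2$, $U$ and $M$ be arbitrary, and choose $a>1/U$. Run AccSPS with a single batch on*

$$f(u,v)=a\Big(u^2+\frac\gamma4v^2+\frac4\gamma-1\Big), \tag{11}$$

*starting from $x^0=(1,1)$ and $\hat f_0=0<f^\star$. Then no step is clipped, the level is never updated, and*

$$x^k=\big((-1)^k,\,(1-\gamma/2)^k\big).$$

*In particular, $f(x^k)>f^\star+a$ for every $k$.*

The proof is in Section A-E. The function (11) is positive, smooth and strongly convex, and its gradients are bounded along the run. The safeguard holds with any margins, since $F_k=f(x^k)$. For a non-interpolated instance of (1), let the batch consist of the two losses $f\pm au$.

The first coordinate cycles because the level is too low, a phenomenon shown in [12, Proposition 2]. Planar quadratics on which the Polyak stepsize stays constant are used in [13], with $f^\star$ known. The role of our second coordinate is to keep all gradients in one open half-plane, which hides the cycle from the test (6).

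The example also contradicts [8, Lemmas 2.5 and 3.3, Theorem 2.6]. The proofs of those lemmas pass from a solution of each finite system to one point that solves all of them. In the example, the solutions escape to infinity as constraints are added.

## V. Exact convergence with a bounded level test

A bounded domain prevents this escape. Compact domains are used in the same way to obtain lower bounds in level bundle methods [14], and [8] already allows valid inequalities to be added to (6) as an option.

**Theorem V.1.** *Let $f$ be $L$-smooth and let $\varepsilon_k\ge\varepsilon>0$ for all $k$. Suppose that (6) is tested over $x\in Q$, where $Q$ is compact and contains $x^\star$. Then Lemma II.3, Theorem III.2 and Corollary III.3 remain valid, and*

$$\liminf_{k\to\infty}f(x^k)=f^\star.$$

*If, in addition, no step is clipped and $\|\tilde g^k\|\le G$ for all $k$, then $\hat f_k\to f^\star$. In that case there are infinitely many level updates whenever $\hat f_0<f^\star$.*

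The proof is in Section A-F. The first conclusion concerns the true loss, whereas (9) and (10) concern its lower estimate $F_\kappa$. The iterates need not lie in $Q$.

If $f$ is a nonnegative loss plus $\frac\lambda2\|x\|^2$ with $\lambda>0$, then $\frac\lambda2\|x^\star\|^2\le f(0)$. One may then take $Q=\{x:\|x\|_\infty\le\sqrt{2f(0)/\lambda}\}$, and the test remains linear.

## VI. Conclusion

The AccSPS bound follows from the fact that an affine function below $f$ also lies below the quadratic (8). Using smoothness in this way removes the stepsize lower bound from the proof, together with the hypotheses that supported it. Convergence to the optimal loss is a separate matter. It can fail for the original level test, and it holds with a fixed positive margin once the test is confined to a compact set containing a minimizer.

## Appendix A
## Proofs of Main Theorems

We write $r_\kappa=\|x^\kappa-x^\star\|^2$, $\Delta_\kappa=F_\kappa-f^\star$ and $\mu_\kappa=f^\star-\hat f_\kappa$.

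### A. Proof of Lemma II.3

*Proof.* Assume inductively that $\hat f_k\le f^\star$. By Condition II.2, $F_\kappa\ge\hat f_k$ for all $\kappa\in W$, including $\kappa=k$. Hence $\eta_k\ge0$ and $\hat f_{k+1}\ge\hat f_k$. If the level is updated, then $x^\star$ violates (6) for some $\kappa\in W$. By (3) and (5),

$$F_\kappa-f^\star\le\langle\tilde g^\kappa,x^\kappa-x^\star\rangle<p_\kappa/\bar\gamma\le\rho(F_\kappa-\hat f_k).$$

Therefore $\hat f_{k+1}\le\rho\hat f_k+(1-\rho)F_\kappa<f^\star$. □

### B. Proof of Theorem III.2

*Proof.* Put $x=x^\star+\tilde g^\kappa/L$ in (3) and (8). This gives

$$\langle\tilde g^\kappa,x^\kappa-x^\star\rangle\ge\Delta_\kappa+\frac{\|\tilde g^\kappa\|^2}{2L}.$$

Hence every step satisfies

$$r_\kappa-r_{\kappa+1}=2\eta_\kappa\langle\tilde g^\kappa,x^\kappa-x^\star\rangle-\eta_\kappa p_\kappa\ \ge\ 2\eta_\kappa\Delta_\kappa+\Big(\frac1L-\eta_\kappa\Big)p_\kappa. \tag{12}$$

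Let $N=k-l+1$. The left-hand sides for $\kappa=l,\dots,k$ sum to at most $r_l$, so one of them is at most $r_l/N$. Fix that $\kappa$.

If step $\kappa$ is not clipped, then $p_\kappa=\gamma(\Delta_\kappa+\mu_\kappa)$. Substituting this in (12) and using $0\le\mu_\kappa\le\mu_l$ yields

$$\Big[(2-\gamma)\eta_\kappa+\frac\gamma L\Big]\Delta_\kappa\le\frac{r_l}N+\gamma\eta_\kappa\mu_l. \tag{13}$$

The bracket is at least $\gamma/L$ and at least $(2-\gamma)\eta_\kappa$. Dividing by it and using $\eta_\kappa\le U$ gives (9).

If step $\kappa$ is clipped, then $\eta_\kappa=U$. For $U\ge1/L$, the coefficient of $p_\kappa$ in (12) is nonpositive, so (5) gives (13) again. For $U<1/L$, the last term of (12) is nonnegative, so $\Delta_\kappa\le r_l/(2UN)$. □

### C. Proof of Corollary III.3

*Proof.* Apply Theorem III.2 with $l=l(k)$, noting that $k-l+1>\mathcal K(k)$. Since $(2-\gamma)\theta\le2\theta\le\gamma/L$, we have

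$$\frac L\gamma\le\frac1{(2-\gamma)\theta}\qquad\text{and}\qquad LU\le\frac{\gamma U}{(2-\gamma)\theta}.$$

If some step is clipped, then $U\ge\theta$ by hypothesis, so also $1/(2U)\le1/((2-\gamma)\theta)$. □

### D. The hypothesis on clipping cannot be omitted

Take two batches of equal size with losses $2$ and $2+x^2$, so that $f(x)=2+x^2/2$. Suppose the first batch is always drawn. Then $\tilde g^k=\tilde x$ and $F_k=2+\tilde xx^k-\tilde x^2/2$. Let $x^0=\tilde x=1$, $\hat f_0=0$, $M=1$ and $U=2/(s-2)$, with $s$ large. In the iterations below, $F_k-\hat f_k\ge1/2$ and every step is clipped. We may take $G=L=1$ and $\varepsilon_k=1/2$, so that $\theta=\gamma/2$.

Initially $x^k=1-kU$, and (6) is feasible because all gradients equal $1$. At iteration $s-1$, [1, Algorithm 1] resets the snapshot to $x^{s-2}=-1$. The constraints (6) for $\kappa=s-2$ and $\kappa=s-1$ then read

$$-1-x\ge U/\bar\gamma,\qquad x+1+U\ge U/\bar\gamma.$$

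They are inconsistent because $\bar\gamma<2$, so a new level $(1-\rho)/2$ takes effect at $l=s$.

For $0\le t\le\sqrt s$ we have $x^{s+t}=-1+tU$ and $\Delta_{s+t}=1/2-tU$. Take $k=s+\lfloor\sqrt s\rfloor$ and let $s\to\infty$. The left-hand side of (10) tends to $1/2$, while the right-hand side tends to $0$.

### E. Proof of Proposition IV.1

*Proof.* With a single batch, $F_k=f(x^k)$ and $\tilde g^k=\nabla f(x^k)$. At any point with $|u|=1$,

$$\nabla f=a\Big(2u,\frac\gamma2v\Big),\qquad\|\nabla f\|^2=a^2\Big(4+\frac{\gamma^2}4v^2\Big)=a\gamma f.$$

While the level is $0$, the stepsize is therefore $1/a<U$, and a step maps $(u,v)$ to $(-u,(1-\gamma/2)v)$.

Every gradient along this trajectory has a positive second coordinate. Any finite set of the constraints (6) is thus satisfied by $x=(0,-T)$ for $T$ large enough. By induction, the level stays at $0$ and the iterates are as stated. Finally, $f(u,v)-f^\star=a(1+\gamma v^2/4)>a$ at each iterate. □

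### F. Proof of Theorem V.1

*Proof.* The only property of the test used in Sections A-A to A-C is that $x^\star$ violates a constraint whenever an update occurs. This still holds because $x^\star\in Q$.

*Claim: if $F_k-\hat f_k\ge\delta>0$ for all large $k$, then $\eta_kp_k=\|x^{k+1}-x^k\|^2\to0$.*

By (7), all but finitely many updates raise the level by at least $(1-\rho)\delta$. The level never exceeds $f^\star$, so there are only finitely many updates. Let $l$ be the first iteration after the last update, or $l=0$ if there is none. For each $k\ge l$, some $z\in Q$ satisfies (6) for $\kappa=l,\dots,k$. For these $\kappa$,

$$\|x^\kappa-z\|^2-\|x^{\kappa+1}-z\|^2=2\eta_\kappa\langle\tilde g^\kappa,x^\kappa-z\rangle-\eta_\kappa p_\kappa\ge\Big(\frac2{\bar\gamma}-1\Big)\eta_\kappa p_\kappa.$$

Summing gives

$$\Big(\frac2{\bar\gamma}-1\Big)\sum_{\kappa=l}^k\eta_\kappa p_\kappa\le\max_{y\in Q}\|x^l-y\|^2.$$

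The right-hand side does not depend on $k$, which proves the claim.

*Loss values.* Suppose that $f(x^k)\ge f^\star+2\delta$ for all large $k$, where $0<\delta\le\varepsilon$. Condition II.2 gives $F_k-\hat f_k\ge\delta$ for these $k$, so the claim applies. The current snapshot is at most $s$ iterations old, and hence $\|x^k-\tilde x\|\to0$. Convexity of the fresh batches in (2), followed by smoothness of $f$, gives

$$F_k\ge f(\tilde x)+\langle\nabla f(\tilde x),x^k-\tilde x\rangle\ge f(x^k)-\frac L2\|x^k-\tilde x\|^2.$$

Thus $\Delta_k\ge\delta$ for all large $k$. For these $k$, a clipped step has $2\eta_k\Delta_k\ge2U\delta$, and an unclipped step has $p_k/L\ge\gamma\delta/L$. By (12),

$$r_k-r_{k+1}\ge\delta\min\{2U,\gamma/L\}-\eta_kp_k.$$

The right-hand side tends to a positive constant, which contradicts $r_k\ge0$. Hence $\liminf_k f(x^k)=f^\star$.

*Level values.* Assume that no step is clipped and that $\|\tilde g^k\|\le G$. If the nondecreasing levels do not tend to $f^\star$, then $\hat f_k\le f^\star-\delta$ for all $k$ and some $0<\delta\le\varepsilon$. Condition II.2 again gives $F_k-\hat f_k\ge\delta$. Therefore

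$$\eta_kp_k=\frac{p_k^2}{\|\tilde g^k\|^2}\ge\frac{\gamma^2\delta^2}{G^2},$$

which contradicts the claim. So $\hat f_k\to f^\star$. By Section A-A, every update leaves the level strictly below $f^\star$. If $\hat f_0<f^\star$, there must therefore be infinitely many updates. □

## References

[1] J. Qin, A. Liu, M. Bragin, and N. Yu, "AccSPS learning rate: Accelerated convergence through decision-adjusted levels for stochastic Polyak stepsize," 2025. [Online]. Available: https://intra.ee.ucr.edu/~nyu/papers/2025-AccSPS-Learning-Rate.pdf

[2] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, no. 3, pp. 14–29, 1969.

[3] E. Hazan and S. Kakade, "Revisiting the Polyak step size," arXiv:1905.00313, 2019.

[4] N. Loizou, S. Vaswani, I. H. Laradji, and S. Lacoste-Julien, "Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence," in *Int. Conf. Artif. Intell. Stat.*, 2021, pp. 1306–1314.

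[5] R. M. Gower, F. Kunstner, and M. Schmidt, "Variance reduced model based methods: New rates and adaptive step sizes," in *OPT 2023: Optimization for Machine Learning*, 2023.

[6] N. Devanathan and S. Boyd, "Polyak minorant method for convex optimization," arXiv:2310.07922, 2023.

[7] M. A. Bragin and E. L. Tucker, "Surrogate 'level-based' Lagrangian relaxation for mixed-integer linear programming," *Sci. Rep.*, vol. 12, art. 22417, 2022.

[8] A. Liu, M. A. Bragin, X. Chen, and X. Guan, "Accelerating level-value adjustment for the Polyak stepsize," *J. Optim. Theory Appl.*, vol. 206, no. 3, 2025. Statement numbers refer to arXiv:2311.18255, version of June 2025.

[9] C. Ouyang, Y. Xiong, J. Xu, K. You, and Y. Shi, "Adaptive Polyak stepsize with level-value adjustment for distributed optimization," arXiv:2603.09097, 2026.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

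[11] B. Goujaud, A. Taylor, and A. Dieuleveut, "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033, 2022.

[12] F. Orabona and R. D'Orazio, "New perspectives on the Polyak stepsize: Surrogate functions and negative results," *Adv. Neural Inf. Process. Syst.*, vol. 38, 2025. Statement numbers refer to arXiv:2505.20219.

[13] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang, "New results on the Polyak stepsize: Tight convergence analysis and universal function classes," arXiv:2512.06231, 2025.

[14] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, vol. 69, pp. 111–147, 1995.
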